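# Incomplete stepped wedge designs for exposure-time effects, and the cutting-stock problem

Claude

*Autonomous unpublished manuscript*

## Abstract

*Background*

Hooper and Girling asked which cluster-periods of a stepped wedge trial to observe when each observation has a cost. They assumed that the intervention effect is constant once it begins. We ask what happens to their designs when the effect depends on the length of exposure.

*Methods*

The trial has $T$ periods, preceded by an optional baseline period in which no cluster can be treated. Period effects are categorical, and cluster-period means have a known exchangeable correlation $\rho$. The target is any average of exposure-time effects with non-negative weights. We minimise the variance of its best linear unbiased estimator for a given number of cluster visits, allowing all unidirectional sequences in any proportions.

*Results*

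Some optimal design visits each cluster at most once under each condition. Its form changes at $\rho=1/\sqrt2$, for every duration and every choice of weights. With fixed cluster effects the problem is equivalent to the fractional cutting-stock problem. The minimum variance is proportional to $(1+B)^2$, where $B$ is the least number of rolls of length $T$ from which the weighted exposure times can be cut. With random cluster effects the same cutting plan gives a design that is more than 89% efficient. We construct an exact optimum when the weights are non-increasing and vary by at most a factor of two.

*Conclusions*

The dog-leg and the staircase belong to a larger family of designs, indexed by cutting patterns. In the random-effects model, staggering improves on the best parallel design exactly when the target gives weight to an exposure time of at most $T/2$.

***Keywords:*** cluster randomised, cutting stock, exposure time, incomplete design, optimal design, stepped wedge

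## Background

In a stepped wedge trial, clusters move from control to intervention at randomised times and do not move back.[1] An incomplete design observes only some periods in each cluster. Hooper and Girling[2] sought the most precise design with a given number of observed cluster-periods, which we call visits. For two periods they proved that the optimum flips from a dog-leg[3] to a complete design as the correlation passes $\sqrt3/2$. For longer trials they conjectured a staircase,[4] closed off either by single visits or by visits to the corner "hot-spots".[5]

Their model has one treatment effect, shared by every treated cluster-period. Effects often build up or wear off, however, and an analysis that ignores this can be badly biased.[6] The standard remedy is to give each exposure time its own effect and to estimate a weighted average. A basic staircase then sees only the first of these effects. To see an effect after $e$ periods, a step must be $e$ periods long. How should steps of unequal lengths be fitted into one calendar, and could some other arrangement do better?

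Earlier work addresses neighbouring questions. Kenny and colleagues[7] compared the power of specified complete and staircase designs for exposure-time effects. Xiong and colleagues[8] optimised cross-over times for lagged effects when all units are observed throughout. Pain and Singh[9] optimised allocation within staircases for a constant effect. General numerical methods will optimise the allocation over a given list of sequences,[10] but here the list grows exponentially with the number of periods.

In this article we optimise cross-over times and visits together. The answer involves the problem of cutting rolls of material into pieces of ordered lengths,[11] a connection that we have not seen reported.

### *Motivating example*

Hooper and Girling describe a trial of free school breakfasts, in which researchers assess 50 pupils at each visit to a school.[2] Suppose that such a programme may take several years to bed in, and that the funder wants its average effect over the first four years. When should each school start, and when should it be visited?

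## Optimal designs for exposure-time effects

### *Statistical model*

The periods are $0,1,\dots,T$, and the intervention is unavailable in period 0. A sequence $S$ specifies a last control period $c\in\{0,\dots,T\}$ and a set of $k_S\ge1$ periods to visit. The expected cluster-period mean in period $t$ is

$$r_t=\begin{cases}\beta_t,&t\le c,\\ \beta_t+\theta_{t-c},&t>c.\end{cases}$$

The period effects $\beta_t$ and exposure-time effects $\theta_1,\dots,\theta_T$ are unrestricted. Clusters are independent. As in [2], each cluster-period mean has variance $\sigma^2$, and two from the same cluster have correlation $\rho\in(0,1)$. We write $R_S$ for the correlation matrix of the visits in $S$, and $r_S$ for their vector of expectations.

The target is

$$\theta_w=\sum_{e=1}^T w_e\theta_e,\qquad w_e\ge0,\quad \sum_e w_e=1 .$$

We also consider fixed cluster effects. In that model each cluster has its own intercept, and the cluster-period means have independent errors with variance $\tau^2$.

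### *The optimisation problem*

A design assigns $n_S\ge0$ clusters to each sequence, with $\sum n_Sk_S=N$ visits in total. Following [2], we allow the $n_S$ to be real numbers.

An estimator that applies coefficients $\alpha_S$ to the sequence-period means has variance $\sigma^2\sum\alpha_S^\top R_S\alpha_S/n_S$. Define the *cost* of $\alpha_S$ as

$$\|\alpha_S\|=(k_S\,\alpha_S^\top R_S\alpha_S)^{1/2}.$$

By the Cauchy–Schwarz inequality, the variance is least exactly when visits are allocated in proportion to cost. The minimum over all designs and linear unbiased estimators is therefore

$$\operatorname{var}\hat\theta_w=\frac{\sigma^2}{N}\Phi^2,\qquad \Phi=\min_{\alpha\text{ unbiased}}\sum_S\|\alpha_S\|.$$

### *Steps and ends*

We need three kinds of sequence:

- A **step** has a control visit in a period $s\ge1$ and an intervention visit in a period $t>s$, at any exposure time $e\le t-s$.
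- A **treated end** has one intervention visit, in any period $t$ and at any exposure time $e\le t$.
- The **control end** has one control visit, in period $T$.

When $\rho>1/\sqrt2$, each end also has a baseline visit in period 0. The control end is then a hot-spot sequence, $(0,\mathrm X,\dots,\mathrm X,0)$.

The *reading* from an end is its mean $\bar Y_t$, or $\bar Y_t-\rho\bar Y_0$ if there is a baseline visit. Put

$$q=\sqrt{1-\rho},\qquad A=\min\Big\{1,\sqrt{2(1-\rho^2)}\Big\},\qquad \psi(x)=\sqrt{(1-\rho^2)(2-x^2)}-\rho x .$$

A reading costs $A$, and the difference $\bar Y_t-\bar Y_s$ across a step costs $2q$.

### *General solution*

**Theorem 1.** *In the random-effects model, for every $T$, $w$ and $\rho\in(0,1)$:*

*(a) There is an optimal design consisting only of steps and ends.*

*(b) If $\rho<1/\sqrt2$, no optimal design makes a visit in period 0. If $\rho>1/\sqrt2$, no optimal design visits a cluster only once.*

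*(c) The minimum cost is the value of the concave maximisation problem*

$$\Phi=\max_{\psi(A)\le b_0\le\dots\le b_T\le A}\ \sum_{e=1}^T w_e\min_{0\le s\le T-e}\{\psi(b_s)+b_{s+e}\}.\tag{1}$$

All proofs are in the Appendix. When $\rho\le1/\sqrt2$ period 0 is not needed, so the theorem also solves the problem within the $T$-period class of sequences used in [2].

### *The cutting-stock solution*

A *pattern* is a list $P=(e_1,\dots,e_k)$ of positive integers with sum at most $T$. It describes one way of cutting a roll of length $T$. A *cutting plan* uses an amount $z_P\ge0$ of each pattern, and produces an amount $w_e$ of pieces of each length $e$. Let

$$B=\min\sum_P z_P$$

over all cutting plans. This is the linear programme of Gilmore and Gomory.[11] Since the weights sum to one, $1/T\le B\le1$.

Each pattern defines a **chain** of sequences (Table 1). Set $t_k=T$ and $t_{i-1}=t_i-e_i$ for $i=k,\dots,2$. Take a treated end in period $t_1$ with exposure $e_1$, a step from $t_{i-1}$ to $t_i$ with exposure $e_i$ for each $i\ge2$, and the control end.

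**Table 1.** *The chain for pattern $(1,2,3)$ when $T=6$. Entries are exposure times, X denotes no visit, and brackets mark the baseline visits made when $\rho>1/\sqrt2$.*

| Period | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| Treated end | [0] | 1 | X | X | X | X | X |
| Step | X | 0 | X | 2 | X | X | X |
| Step | X | X | X | 0 | X | X | 3 |
| Control end | [0] | X | X | X | X | X | 0 |

Add the treated reading to the differences across the steps, and subtract the control reading. The period effects cancel. This estimates $\theta_{e_1}+\dots+\theta_{e_k}$ at cost $2A+2q(k-1)$.

The **cutting-stock design** combines these estimators with the weights $z_P$ of an optimal plan, and allocates visits in proportion to cost. Its estimator is unbiased for $\theta_w$ and costs

$$U=2AB+2q(1-B).$$

With fixed cluster effects we use the same construction, but every end has a baseline visit and its reading is $\bar Y_t-\bar Y_0$. Each sequence of chain $P$ then receives clusters in proportion to $z_P$.

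**Theorem 2.** *For every $T$ and $w$:*

*(a) With fixed cluster effects the cutting-stock design is optimal, and the minimum variance is*

$$\frac{4\tau^2}{N}(1+B)^2 .$$

*(b) With random cluster effects, for every $\rho\in(0,1)$,*

$$1\ \ge\ \frac{\Phi^2}{U^2}\ \ge\ \left\{1+\frac{(A-q)^2}{1+\rho}\right\}^{-1}>\ 0.89 .$$

*The lower bound tends to one as $\rho\to0$ and as $\rho\to1$.*

The weights are arbitrary. So by part (a), every fractional cutting-stock problem with integer lengths is, after scaling the demands, a stepped wedge design problem.

**Corollary.**

*(a) If the target is a single effect $\theta_e$, then $B=1/\lfloor T/e\rfloor$.*

*(b) If $w_1\ge\dots\ge w_T$, then $B=\sum_e e\,w_e/T$.*

*(c) With random cluster effects, the best parallel design (one using only $c=0$ and $c=T$) has variance $4A^2\sigma^2/N$. It is optimal among all designs if and only if $w_e=0$ for every $e\le T/2$.*

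Part (b) is a fractional form of a known perfect packing theorem.[12]

### *Exact solution for discounted averages*

With random cluster effects, the remaining efficiency is recovered by giving the two visits in a step unequal coefficients. We can do this explicitly for slowly decreasing weights. These include equal weights, and discounting at 3.5% a year for up to 20 years.

Let $\lambda_0=2(A-q)/T$ and $\lambda_1=\{A-\psi(A)\}/T$. For $\lambda\in[\lambda_0,\lambda_1]$ define

$$g_\lambda(t)=\begin{cases}\min\{A-\lambda(T-t),\ \psi(A-\lambda t)\},&0\le t<T/2,\\ A-\lambda(T-t),&T/2\le t\le T.\end{cases}$$

**Theorem 3.** *In the random-effects model, suppose that $T\ge2$ and $w_1\ge\dots\ge w_T\ge w_1/2$. Then, for every $\rho\in(0,1)$,*

$$\Phi=A+\max_{\lambda_0\le\lambda\le\lambda_1}\sum_{e=1}^T w_e\,g_\lambda(e).\tag{2}$$

*Given the maximising $\lambda$, the finite construction in the Appendix produces an optimal design. For each $\rho$ there is a $\delta>0$ such that, for all sufficiently large $T$, this design makes no visits in a central block of at least $\delta T$ periods.*

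## Discussion

### *Optimal designs*

A step measures a treatment effect plus a change in the period effect. When steps are laid end to end the intermediate period effects cancel, and only the two ends of the chain remain to be paid for. Each chain therefore carries the same overhead, $2(A-q)$, and the designer wants as few chains as possible. The substance of Theorem 2 is that no other way of removing the period effects does better with fixed cluster effects, or much better with random ones. This includes following treated clusters through several exposure times.

One consequence is that precision depends on divisibility. With fixed cluster effects and $T=12$, the effects at exposure times 5 and 6 each have minimum variance $9\tau^2/N$. The effect at time 7 has minimum variance $16\tau^2/N$, the same as at time 12.

The threshold $1/\sqrt2$ is the correlation at which a baseline visit repays its cost in a parallel trial. Theorem 1 shows that staggering does not move it. It differs from the value $\sqrt3/2$ in [2], where the effect is maintained and both forms of design must fit into the same two periods.

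### *A simple design choice*

The cutting plan does not depend on $\rho$. A trialist can choose the chains from the target alone, and then use a guess at $\rho$ to set the allocation and decide on baseline visits.

The price of giving up a maintained effect is also bounded. If the effect is known to be constant, every design has variance at least $4q^2\sigma^2/N$. (Take every $b_t=q$ in the lower-bound argument for Theorem 1, which makes every $\theta_e=2q$.) Since $A\le2q$, the cutting-stock design needs at most $(1+B)^2\le4$ times as many visits as the best design for a constant effect.

### *Motivating example*

Take $\rho=0.404$ as in [2], with $T=4$ and equal weights. The maximum in (2) is at $\lambda_0$, and $\Phi^2=3.338$. Table 2 shows the design.

**Table 2.** *Optimal design for the average effect over four years when $\rho=0.404$. Entries are exposure times.*

| Year 1 | Year 2 | Year 3 | Year 4 | Share of visits (%) |
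|---|---|---|---|---|
| 1 | X | X | X | 6.8 |
| X | 2 | X | X | 6.4 |
| X | X | 3 | X | 6.8 |
| X | X | X | 4 | 13.7 |
| 0 | X | 2 | X | 1.4 |
| 0 | X | X | 3 | 10.0 |
| X | 0 | X | 2 | 9.8 |
| X | X | 0 | 1 | 11.4 |
| X | X | X | 0 | 33.7 |

The cutting-stock design uses patterns $(4)$, $(1,3)$ and $(2,2)$, with $B=5/8$. It has $U^2=3.345$, an efficiency of 99.8%.

The two-year 1:1:1 dog-leg in [2] has variance factor $4-2\rho=3.192$ and needs 84 visits. Before rounding to whole schools, the same precision for the four-year average needs about 88 visits with either of our designs. A parallel design needs about 105.

### *Further reflections*

We have charged only for visits, so these designs use many clusters. A charge for recruitment, or a correlation that decays with time, could change the answer. The designs also keep some clusters in the control condition until after period $T$. Our results do not cover targets with negative weights, such as $\theta_T-\theta_1$. For $\rho>1/\sqrt2$, and for fixed cluster effects, they rely on no cluster being treated in the earliest period available for observation.

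## Appendix: Proofs

### *Preliminaries*

We use the dual form of Elfving's theorem for multiresponse experiments.[13,14] For any class of sequences from which $\theta_w$ is estimable, the minimum cost equals

$$\max\Big\{\sum_e w_e\theta_e:\ r_S^\top R_S^{-1}r_S\le k_S\text{ for every }S\text{ in the class}\Big\},\tag{A1}$$

where the maximum is over $(\beta,\theta)$. We call $(\beta,\theta)$ *feasible* if it meets these constraints. For a feasible point and an unbiased estimator,

$$\sum_e w_e\theta_e=\sum_S\alpha_S^\top r_S\le\sum_S\|\alpha_S\|\,(r_S^\top R_S^{-1}r_S/k_S)^{1/2}.\tag{A2}$$

Hence a sequence whose constraint is strict at a maximiser of (A1) appears in no optimal design.

For two visits with $r_S=(-x,y)$, the constraint says that $(x,y)$ lies in the ellipse

$$E=\{(x,y):x^2+y^2+2\rho xy\le2(1-\rho^2)\}.$$

The upper boundary of $E$ is $\psi$, which is decreasing and strictly concave on $[0,\sqrt2]$. Direct calculation gives $q<A\le2q$ and $\psi(A)=\max\{0,\sqrt{1-\rho^2}-\rho\}$.

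By the symmetry of $E$, $\psi$ is its own inverse on $I=[\psi(A),A]$, with $\psi(q)=q$ and $\psi'(q)=-1$. For $x\in I$,

$$x+\psi(x)\ge A+\psi(A),\qquad -\psi'(x)\le\rho+\sqrt{1-\rho^2}\le\sqrt2 .\tag{A3}$$

The first inequality follows from concavity, and is strict in the interior of $I$. In particular $\lambda_0<\lambda_1$.

**Lemma 1.** *Let $b\in I$ and $a=\psi(b)$, and let $R$ be the exchangeable correlation matrix of order $k$. Then $r^\top R^{-1}r\le k$ for all $r\in[-b,a]^k$. The inequality is strict unless $r$ is a vertex.*

*Proof.* By strict convexity it is enough to prove the inequality at the vertices. Changing the sign of $r$ if necessary, assume $a\ge b$. Let $p=\sqrt{1+\rho}$, and write $q=\sqrt2\sin\eta$ and $p=\sqrt2\cos\eta$ with $0<\eta<\pi/4$. As $(a,b)$ is on the boundary of $E$, there is an $\omega\in[0,\pi/2)$ with

$$a=q\cos\omega+p\sin\omega=\sqrt2\sin(\eta+\omega),\qquad b=q\cos\omega-p\sin\omega=\sqrt2\sin(\eta-\omega).\tag{A4}$$

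Since $b\ge0$ we have $\omega\le\eta$. Then $a\le1$ gives $\omega\le\pi/4-\eta$, so $\tan\omega\le(p-q)/(p+q)$.

Let the vertex have $i$ entries equal to $a$ and $j$ equal to $-b$. If $i=j$, then $k\ge2$ and

$$r^\top R^{-1}r=k\left\{\cos^2\omega+\frac{(1+\rho)\sin^2\omega}{1+(k-1)\rho}\right\}\le k .$$

If $i\ne j$, use the identity

$$r^\top R^{-1}r=\min_u\Big\{\frac{\sum_l(r_l-u)^2}{q^2}+\frac{u^2}{\rho}\Big\}$$

and try $u=(p\pm q)\sin\omega$, taking the sign of $i-j$. The first term is $k-|i-j|\sin2\omega$. Since $\rho=(p^2-q^2)/2$, the second is at most $2\sin^2\omega\,(p+q)/(p-q)\le\sin2\omega$. ∎

### *Proof of Theorem 1*

Write $\Phi^*$ for the right side of (1).

**Lower bound.** Given $b_0\le\dots\le b_T$ in $I$, set

$$\beta_0=0,\qquad \beta_t=-b_t\ \ (t\ge1),\qquad \theta_e=\min_s\{\psi(b_s)+b_{s+e}\}.$$

Consider a sequence with last control period $c$. Its control expectations lie in $[-b_c,0]$. Its intervention expectations $\theta_{t-c}-b_t$ are at most $\psi(b_c)$ by definition. They are non-negative, because monotonicity and (A3) give $\theta_e\ge A+\psi(A)$.

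All entries of $r_S$ therefore lie in $[-b_c,\psi(b_c)]$. By Lemma 1 the point is feasible for every sequence, so $\Phi\ge\Phi^*$.

**Upper bound.** Chains show that $\theta_w$ is estimable from steps and ends. Let $(\beta,\theta)$ be feasible for this smaller class. By (A1), parts (a) and (c) follow if we show that $\sum w_e\theta_e\le\Phi^*$.

For $0\le s<T$ put

$$a_s=\max\{\beta_t+\theta_e:\ s<t\le T,\ 1\le e\le t-s\}.$$

The step constraints give $(a_s,-\beta_s)\in E$ for $s\ge1$. The end constraints bound the absolute expectation of every reading by $A$. Subtracting the control reading from a treated reading gives $a_0-\beta_T\le2A$.

We now average with the time-reversed values, in the spirit of the centrosymmetry argument of [2]. Put $x_t=(a_{T-t}-\beta_t)/2$ for $1\le t\le T$. Then $x_T\le A$. Since $E$ is convex and symmetric, $(x_s,x_{T-s})\in E$ for $1\le s<T$. Whenever $e\le t-s$,

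$$x_{T-s}+x_t=\tfrac12(a_s-\beta_t)+\tfrac12(a_{T-t}-\beta_{T-s})\ge\theta_e .\tag{A5}$$

Define $b_0=\psi(A)$ and $b_t=\max\{\psi(A),\min_{t'\ge t}x_{t'}\}$ for $t\ge1$. This is a non-decreasing sequence in $I$. Applying (A5) for every $t\ge s+e$, both with $s$ and with 0 in place of $s$, gives

$$\theta_e\le\min\{x_T,x_{T-s}\}+b_{s+e}.$$

If $b_s=\psi(A)$, then $x_T\le A=\psi(b_s)$. Otherwise $s\ge1$ and $0\le b_s\le x_s$, so $x_{T-s}\le\psi(x_s)\le\psi(b_s)$. In both cases $\theta_e\le\psi(b_s)+b_{s+e}$, as required.

**Part (b).** The point constructed for the lower bound, with $b$ maximising (1), is now known to maximise (A1). If $\rho<1/\sqrt2$, then $\psi(A)>0$, so $\beta_0=0$ is interior to $[-b_c,\psi(b_c)]$. By Lemma 1, every sequence with a visit in period 0 has a strict constraint. If $\rho>1/\sqrt2$, a single visit has $r_t^2\le A^2<1$, which is again strict. ∎

### *Proof of Theorem 2*

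We use the standard description of the cutting-stock dual by superadditive functions:[15]

$$B=\max_f\sum_e w_ef(e).\tag{A6}$$

The maximum is over non-decreasing $f:\{0,\dots,T\}\to[0,1]$ with $f(0)=0$ and $f(s)+f(e)\le f(s+e)$ whenever $s+e\le T$.

To verify (A6), note that the dual programme chooses prices for the pieces so that no pattern is worth more than one. Every such $f$ is a valid price list. Conversely, given optimal prices, let $f(t)$ be the greatest worth of a possibly empty pattern of length at most $t$. This function has the stated properties and dominates the prices.

**Part (b).** We already have $\Phi\le U$. In the parametrisation (A4) of the boundary of $E$, choose $\tan\omega=(A-q)/p$. This gives

$$a=A\cos\omega,\qquad b=(2q-A)\cos\omega .$$

Thus $0\le b\le a\le A$ and $b=\psi(a)$, so both lie in $I$.

Let $f$ attain (A6), and put $b_t=b+(a-b)f(t)$. Concavity gives $\psi(b_s)\ge a-(a-b)f(s)$. Superadditivity then gives

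$$\psi(b_s)+b_{s+e}\ge a+b+(a-b)f(e).$$

By (1), $\Phi\ge a+b+(a-b)B=U\cos\omega$. This is the stated bound.

For $\rho\le1/\sqrt2$ we have $\tan^2\omega=(1-q)^2/(2-q^2)$, which increases with $\rho$. For $\rho\ge1/\sqrt2$ we have $\tan\omega=q(\sqrt2-1/p)$, whose logarithmic derivative in $\rho$ is

$$-\frac1{2q^2}+\frac1{2p^2(\sqrt2p-1)}<0.$$

The bound is therefore least at $\rho=1/\sqrt2$, where $\cos^2\omega=0.8902\ldots$. The same expressions give the two limits.

**Part (a).** An estimator that is unbiased with fixed cluster effects has coefficients summing to zero in each sequence. Its least variance is $\tau^2C^2/N$, where $C=\sum(k_S\alpha_S^\top\alpha_S)^{1/2}$.

The same estimator is unbiased in the random-effects model for every $\rho$, where it costs $qC$. So $C\ge(U/q)\cos\omega$. As $\rho\to1$ we have $A/q\to2$ and $\cos\omega\to1$, giving $C\ge2(1+B)$.

Conversely, a chain with $k$ pieces consists of $k+1$ differences, each contributing 2 to $C$. The cutting-stock design therefore attains $C=2(1+B)$. ∎

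### *Proof of the Corollary*

Part (a) is immediate.

For (b), the choice $f(t)=t/T$ gives $B\ge\sum ew_e/T$. For any $f$ in (A6), let $F_k=\sum_{e\le k}f(e)$. Pairing $e$ with $k-e$ gives $2F_k\le(k+1)f(k)$. Since $f(k)=F_k-F_{k-1}$, it follows that $F_k/\{k(k+1)\}$ is non-decreasing. Its value at $k=T$ is at most $1/(2T)$, so $F_k\le\sum_{e\le k}e/T$ for every $k$. Non-increasing weights are mixtures of uniform weights on sets $\{1,\dots,k\}$, which gives the reverse inequality.

For (c), comparing treated and control readings in each period $e$, with weight $w_e$, costs $2A$. The point with $\beta_0=0$, $\beta_t=-A$ for $t\ge1$, and $\theta_e=2A$ is feasible for all parallel sequences, by Lemma 1. So the least parallel cost is $2A$.

If all the weight is on $e>T/2$, take $b_t=\psi(A)$ for $t<T/2$ and $b_t=A$ otherwise. Then (1) gives $\Phi\ge2A$. If some $e\le T/2$ has positive weight, the pattern $(e,e)$ shows that $B<1$, and so $\Phi\le U<2A$. ∎

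### *Proof of Theorem 3*

We need a lemma on cutting rolls of various lengths into at most two pieces each. It is a discrete relative of joint mixability results for monotone densities.[16]

**Lemma 2.** *Let $m_1\ge\dots\ge m_J\ge0$ and $0\le\mu_1\le\dots\le\mu_{J-1}$. Suppose that $m_1\le3\mu_1$, $m_J\le\mu_J$ and $\sum sm_s=\sum j\mu_j$. Then there is a symmetric array $\pi(s,s')\ge0$, on $s,s'\ge0$ with $1\le s+s'\le J$, such that*

$$\sum_{s+s'=j}\pi(s,s')=\mu_j\quad(1\le j\le J),\qquad 2\sum_{s'}\pi(s,s')=m_s\quad(1\le s\le J).$$

*Proof.* We use induction on $J$. Set $\pi(0,J)=\pi(J,0)=m_J/2$, and subtract $m_J$ from both $m_J$ and $\mu_J$. If $J=1$ we are finished.

While $\mu_J>0$, let $n<J$ be the last index with $m_n>0$. Such an index exists because the two sums are equal. We must have $2n\ge J$, since otherwise

$$\sum sm_s\le\tfrac32\mu_1n(n+1)\le\mu_1n(2n+1)\le\sum_{j\le2n}j\mu_j<\sum_{j\le J}j\mu_j .$$

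Add $\varepsilon$ to $\pi(s,J-s)$ for each $s$ from $J-n$ to $n$. Subtract $2\varepsilon$ from each of these $m_s$, and $(2n-J+1)\varepsilon$ from $\mu_J$. Choose $\varepsilon$ just large enough to exhaust $m_n$ or $\mu_J$. This keeps $m$ non-increasing and the two sums equal.

After finitely many repetitions $\mu_J=0$. At that point $m_{J-1}\le\mu_{J-1}$, since otherwise $m_s>\mu_s$ for every $s<J$. The hypotheses now hold with $J-1$ in place of $J$. ∎

**Lower bound.** Fix $\lambda\in[\lambda_0,\lambda_1]$. Write

$$g=g_\lambda,\qquad \ell(t)=A-\lambda(T-t),\qquad d(t)=\psi(A-\lambda t)-\ell(t).$$

The function $d$ is strictly concave, and $d(T/2)\ge0$ because $A-\lambda T/2\le q$. So $\min(0,d)$ is concave and non-decreasing on $[0,T/2]$, and vanishes at $T/2$. It follows that $g$ is concave and increasing on $[0,T]$, with $g(0)=\psi(A)$ and $g(T)=A$.

For $t\le T/2$ we have $g(t)\le\psi(g(T-t))$. Applying $\psi$ to both sides extends this inequality to all $t$. Together with concavity it gives

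$$\psi(g(s))+g(s+e)\ge g(T-s)+g(s+e)\ge g(T)+g(e).$$

Taking $b_t=g(t)$ in (1) shows that $\Phi\ge A+\sum w_eg(e)$.

**The condition for a maximum.** Now let $\lambda$ maximise the concave function $G(\lambda)=\sum w_eg_\lambda(e)$. For $e\le T/2$ put $\kappa_e=-\psi'(A-\lambda e)$, so that $d'(e)=\lambda(\kappa_e-1)$. We claim that there are numbers $\gamma_e\in[0,1]$ with

$$\sum_{e<T/2}e\,\gamma_ew_e\kappa_e=\sum_{e=1}^T(T-e)(1-\gamma_e)w_e\tag{A7}$$

and the following properties:

- For $e<T/2$, $\gamma_e=1$ if $d(e)<0$, and $\gamma_e=0$ if $d(e)>0$.
- For $e\ge T/2$, $\gamma_e=0$, except that $\gamma_{T/2}$ may be positive when $\lambda=\lambda_0$.

At an interior maximum, (A7) is the statement that zero is a supergradient of $G$. The maximum cannot be at $\lambda_1$. There $d(0)=0$, so $d>0$ on $(0,T/2)$ and $G'=-\sum(T-e)w_e<0$.

At $\lambda_0$ we have $d(T/2)=d'(T/2)=0$, so $d(e)<0$ and $\kappa_e>1$ for $e<T/2$. The right derivative of $G$ is then

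$$\sum_{e<T/2}e\,(w_e\kappa_e-w_{T-e})-\tfrac T2w_{T/2},$$

with the last term absent if $T$ is odd. The sum is empty for $T=2$ and positive for $T\ge3$. A maximum at $\lambda_0$ therefore requires $T$ to be even, and (A7) then holds for some $\gamma_{T/2}\in[0,1]$. This proves the claim.

Strict concavity of $d$, together with $d(T/2)\ge0$, gives two further facts:

1. If $\gamma_e>0$, then $g(e)=\psi(g(T-e))$. Moreover $\kappa_e>1$ if $e<T/2$, and $\kappa_e=1$ if $e=T/2$.
2. If $\gamma_e<1$, then $g=\ell$ on $[e,T]$, and $\gamma_{e'}=0$ for all $e'>e$.

**Construction.** Put $m_s=\gamma_sw_s\kappa_s$ for $1\le s<T/2$, and $m_s=0$ otherwise. Put $\mu_j=(1-\gamma_{T-j})w_{T-j}$ for $1\le j<T$. If $T=2$ these all vanish, and we start from $\pi=0$.

If $T\ge3$, let $J$ be the last index with $\mu_J>0$. We check the hypotheses of Lemma 2.

- The sequence $m$ is non-increasing, because $\gamma$, $w$ and $\kappa$ are.
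- By fact 2, $\mu_j=w_{T-j}$ for $j<J$, and this is non-decreasing in $j$.
- By (A3), $m_1\le\sqrt2w_1\le3w_{T-1}=3\mu_1$.
- We have $J\ge T/2$, so $m_J=0$. Otherwise $\gamma_e=1$ for all $e\le T/2$, and fact 1 would make the left side of (A7) exceed the right.
- The two sums are equal by (A7).

Take the array $\pi$ from the lemma. For each $e\le T/2$, add $\gamma_ew_e/2$ to both $\pi(0,T-e)$ and $\pi(T-e,0)$. Finally set $\pi(0,0)=w_T$. Writing $M_s=\sum_{s'}\pi(s,s')$, we now have

$$\sum_{s+s'=T-e}\pi(s,s')=w_e\qquad(1\le e\le T)$$

and

$$M_{T-e}=\gamma_ew_e/2,\qquad M_e=\kappa_eM_{T-e}\qquad(1\le e\le T/2).\tag{A8}$$

For each pair with $\pi(s,s')>0$, use a sequence with last control period $s$ and an intervention visit in period $t=T-s'$. Its exposure time is $e=T-s-s'$. Its contribution to the estimator is as follows.

- If $s=0$, the sequence is a treated end, and contributes $\pi(0,s')$ times its reading.
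- If $s\ge1$, it is a step with a control visit in period $s$, and contributes $\pi(s,s')\{\bar Y_t-(M_{T-s}/M_s)\bar Y_s\}$.

The control end contributes $-M_0$ times its reading. Visits are allocated in proportion to cost.

In each period $t\ge1$, the intervention coefficients sum to $M_{T-t}$ and the control coefficients sum to $-M_{T-t}$. Here we use the fact that, for $t<T$, $M_t$ and $M_{T-t}$ vanish together. Any coefficients in period 0 also cancel. The estimator is therefore unbiased for $\theta_w$.

**Optimality.** Evaluate the expectation of each contribution at $\beta_0=0$, $\beta_t=-g(t)$ for $t\ge1$, and $\theta_e=A+g(e)$. Treated readings have expectation $A$ and the control reading has expectation $-A$. So each end contributes exactly its cost.

For a step, $r_S=(-g(s),\,g(T-s))$. This is immediate if $s'=0$. If $s'\ge1$, the entry came from Lemma 2, so $\gamma_e<1$ and it follows from fact 2.

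By fact 1 and (A8), $g(T-s)=\psi(g(s))$ and $M_{T-s}/M_s=-\psi'(g(s))$. For $s<T/2$ these identities use the fact that $\psi$ is its own inverse. The coefficient vector is thus an outward normal to the ellipse $\{r:r^\top R_S^{-1}r\le2\}$ at $r_S$, and so $\alpha_S^\top r_S=\|\alpha_S\|$.

By the equality in (A2), the total cost is $A+\sum w_eg(e)$. This meets the lower bound and proves (2).

**The central block.** By (A8) and fact 2, if $\gamma_e=0$ with $e\le T/2$, there are no visits in periods $e,\dots,T-e$. Using $w_{T-e}\le w_e$ in (A7) gives

$$T\sum_{e\le T/2}(1-\gamma_e)w_e\ \ge\ \sum_{e<T/2}e\,\gamma_ew_e(\kappa_e-1),\tag{A9}$$

and every term on the right is non-negative.

Let $h=(A-q)/2<1/2$. Since $\lambda T\le1$, we have $\kappa_e\ge-\psi'(A-h)>1$ for all $e\le hT$.

If $\gamma_e<1$ for some such $e$, then fact 2 gives $\gamma_{e'}=0$ for all $e'>hT$, and the claim follows. Otherwise the right side of (A9) is at least $KT^2w_T$ for large $T$, where $K>0$ depends only on $\rho$. Since $w_e\le2w_T$, this gives $\sum_{e\le T/2}(1-\gamma_e)\ge KT/2$. At most one $\gamma_e$ lies strictly between 0 and 1, so the claim follows in this case too. ∎
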